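\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Sym}{Sym}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]

\title{Singularity Degree of Equality-Generated SDP--RLT Relaxations\\ of Block-Structured Binary Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu recently bounded the singularity degree of the equality-generated SDP--RLT relaxation of $\{x\in\{0,1\}^n:Ax=b\}$ by the rank and by the nullity of $A$. In a block-structured program, both typically grow with the number of blocks. We show that the singularity degree stays bounded. If the column matroid of $A$ has a decomposition of width $k$ and depth $h$, then the worst-case singularity degree lies between $(k/5)^{2h-1}$ and $(6k)^{2h-1}$, whatever the size and the entries of $A$. For $h=1$ it is exactly $k$, which contains the rank--nullity bound. For $n$-fold and two-stage programs with $k$ linking equations or variables and blocks of size $s$, the worst case is $\Theta(k^2s)$. For primal treedepth $d$ it lies between $(d-2)!/6$ and $2(d+1)!$. The upper bounds require no binary feasible point, and our constructions show that the H\"older exponents of error bounds can be as small as these degrees suggest.
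\end{abstract}

\section{Introduction}

When a feasible semidefinite program has no Slater point, facial reduction restores one in finitely many steps. The least number of steps is the singularity degree. A system of singularity degree $d$ satisfies an error bound with H\"older exponent $2^{-d}$ \cite{sturm}, so a bound on $d$ that can be read from a model limits in advance how degenerate its relaxation can be.

For the binary set $P(A,b):=\{x\in\{0,1\}^n\mid Ax=b\}$, consider the equality-generated SDP--RLT relaxation
\[
\mathcal R(A,b):=\left\{Y=\begin{pmatrix}1&x^T\\x&X\end{pmatrix}\succeq0\ \middle|\ \diag(X)=x,\ Ax=b,\ AX=bx^T\right\}.
\]
Hu \cite{hu} proved the sharp bound $\sd(\mathcal R(A,b))\le\min\{m,n-m\}$ when $P(A,b)\ne\emptyset$ and $0<m:=\rank A<n$. Many large models, however, consist of small blocks tied together by a few equations or variables. Their rank and nullity are both of order $n$. Can facial reduction be forced to visit the blocks one after another, or does weak coupling keep the singularity degree bounded?

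To measure coupling, let $A_K$ consist of the columns indexed by $K\subseteq[n]:=\{1,\dots,n\}$, and let
\[
\lambda_A(K):=\rank A_K+\rank A_{[n]\setminus K}-\rank A
\]
be the matroid connectivity function. A \emph{decomposition} of $A$ is a rooted tree whose leaves are the columns; we identify a node with the set of leaves below it. Its \emph{depth} is the largest number of edges from the root to a leaf. Its \emph{width} is the largest value of $\lambda_A(K)$, where $K$ is a union of children of a single node. These are the decompositions that define branch-depth \cite{dko}, and they are unaffected by invertible row operations. For $k,h\ge1$, we study
\[
f(k,h):=\sup\bigl\{\sd(\mathcal R(A,b))\ \big|\ \mathcal R(A,b)\neq\emptyset,\ A\text{ has a decomposition of width}\le k\text{ and depth}\le h\bigr\}.
\]
The supremum ranges over matrices of all sizes. Our main result, Theorem~\ref{thm:main}, is
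\[
f(k,1)=k,\qquad (k/5)^{2h-1}\le f(k,h)\le(6k)^{2h-1}.
\]
Since $\lambda_A\le\min\{m,n-m\}$, the rank--nullity bound belongs to the case $h=1$. The first level thus contributes a factor $k$, while each further level contributes a factor of order $k^2$.

We also treat the usual block structures of integer programming. Suppose that deleting $k$ rows and columns in total leaves a block-diagonal matrix with at most $s$ columns per block. Then the worst-case singularity degree is $\Theta(k^2s)$, even if only rows are deleted ($n$-fold programs) or only columns are deleted (two-stage programs). The blocks are allowed to differ. For primal treedepth $d$ the worst case is $(d+O(1))!$, and for dual or incidence treedepth $d$ it is $d^{\Theta(d)}$.

The proof tracks what the two sides of a cut know about each other. Facial reduction never increases connectivity, and across a cut of connectivity $k$ only $O(k^2)$ inner products are shared. We show that a block can keep changing for longer than it would alone only if new information crosses a quarter of all the cuts between blocks. This can happen only $O(k^2)$ times, however many blocks there are. In the matching construction, each shared inner product starts a new block.

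\paragraph{Relation to prior work.}
The closest work is \cite{hu}, whose upper bound supplies the base of our induction. Our depth-one bound is a short consequence of it and the matroid union theorem; the main new work concerns $h\ge2$. Without the RLT equations, the singularity degree is at most one \cite{hushor}. For positive semidefinite matrix completion, Tanigawa \cite{tanigawa} showed that clique sums do not increase singularity degree, and that graphs of treewidth three can have degree linear in their size. In a clique sum all shared inner products are prescribed, whereas here they are unknown. Our treedepth bound also applies to his setting. Block structure and treedepth have been studied extensively as algorithmic parameters \cite{nfold,twostage,klo}, including a matroid version \cite{chan}; we know of no earlier bound on singularity degree in terms of them. Our constructions use the repeated squaring of \cite[Example~2]{sturm}. Averaging over unions of blocks is used for a different purpose in \cite[Lemma~3.2]{dko}.

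\paragraph{Organization.}
Section~\ref{sec:prel} fixes notation and states the results we quote. Section~\ref{sec:tools} describes facial reduction through chains of subspaces. Section~\ref{sec:lower} gives the constructions, and Section~\ref{sec:upper} proves the upper bounds. One linear-algebra lemma is proved in the appendix.

\section{Block structure and facial reduction}\label{sec:prel}

\subsection{Notation}

Put $E:=\{0,1,\dots,n\}$ and $K^c:=E\setminus K$. For a subspace $V\subseteq\R^E$, let $V|_K$ be its projection onto the coordinates in $K$, and let $V^K$ consist of its vectors supported in $K$. Define the following spaces of linear and quadratic forms on $V$:
\[
U_K(V):=\operatorname{span}\{y_i:i\in K\},\quad
I_K(V):=U_K(V)\cap U_{K^c}(V),\quad
Q_K(V):=\operatorname{span}\{y_i^2:i\in K\}.
\]
The \emph{interface} $I_K(V)$ is the annihilator of $V^K\oplus V^{K^c}$, so
\[
\lambda_V(K):=\dim I_K(V)=\dim V-\dim V^K-\dim V^{K^c}.
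\]
For a space $U$ of linear forms, $\Sym^2U$ is the span of their pairwise products. It consists of the quadratic forms invariant under translation by the common kernel of $U$. Hence $\Sym^2U\cap\Sym^2U'=\Sym^2(U\cap U')$. A \emph{diagonal form} is $q=\sum_{i\in E}\mu_iy_i^2$. We write $q(\cdot,\cdot)$ for its bilinear form and $q_K$ for the sum of its terms with $i\in K$.

A graph has \emph{treedepth} at most $d$ if its vertices can be arranged in a rooted forest, with at most $d$ vertices on each root--leaf path, so that every edge joins a vertex to an ancestor. The \emph{primal} graph of $A$ joins two columns if some row is nonzero in both. The \emph{dual} graph is the primal graph of $A^T$. The \emph{incidence} graph joins row $i$ to column $j$ if $A_{ij}\ne0$.

Adding a row or a column to $A$ raises $\lambda_A(K)$ by at most one. Therefore,
\begin{equation}\label{eq:delete}
\parbox{0.85\textwidth}{if, after $k$ rows and columns in total are deleted, no row meets both $K$ and $[n]\setminus K$, then $\lambda_A(K)\le k$.}
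\end{equation}

\subsection{Facial reduction and known bounds}

Let $L$ be an affine space of symmetric matrices that meets the positive semidefinite cone $\mathbb S_+$. Each face of $\mathbb S_+$ has the form $\mathcal F_V=\{Y\succeq0:\operatorname{range}Y\subseteq V\}$. A facial-reduction step \cite{bw} replaces a face $\mathcal F$ by $\mathcal F\cap W^\perp$, where $W\in L^\perp\cap(\mathcal F^*\setminus\mathcal F^\perp)$. A facial-reduction sequence leads from $\mathbb S_+$ to the minimal face containing $L\cap\mathbb S_+$, and $\sd$ is the least length of such a sequence. We use three known results.

\begin{itemize}
\item \emph{Error bound} \cite{sturm}. If $\sd(L\cap\mathbb S_+)=d$, then on each bounded subset of $\mathbb S_+$ there is a constant $c$ with $\dist(Y,L\cap\mathbb S_+)\le c\,\dist(Y,L)^{2^{-d}}$.
\item \emph{Row-redundancy bound} \cite[Theorem~5.1]{hu}. Let $C\in\R^{p\times r}$ have full column rank and rows $c_i^T$, and let $\Phi(c)$ be the matrix of the form $(\xi_0,\xi)\mapsto(c^T\xi)^2-\xi_0c^T\xi$. Every facial-reduction sequence for
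$\mathcal T(C):=\{Z\succeq0: Z_{00}=1,\ \langle\Phi(c_i),Z\rangle=0\text{ for all }i\}$
has length at most $p-r$.
\item \emph{Matroid union} \cite[Chapter~42]{schrijver}. For a matroid on $S$ with rank function $\rho$,
\[
\max_{K\subseteq S}\bigl(\rho(K)+\rho(S\setminus K)\bigr)=\min_{F\subseteq S}\bigl(2\rho(F)+|S\setminus F|\bigr).
\]
\end{itemize}

\section{Chains of subspaces and facial-reduction tools}\label{sec:tools}

\subsection{Reduction to diagonal forms}

Assume throughout that $\mathcal R(A,b)\neq\emptyset$. Let $x_0$ be the homogenizing coordinate. The substitution $y_0=x_0$, $y_i=x_0-2x_i$ is a congruence, so it preserves singularity degree. It turns the relaxation into
\begin{equation}\label{eq:system}
Y\succeq0,\qquad\diag(Y)=\one,\qquad BY=0,\qquad\text{where }B:=\begin{pmatrix}2b-A\one&A\end{pmatrix}.
\end{equation}
Since $\lambda_{\ker B}(K)=\rank B_K+\rank B_{K^c}-\rank B$, we have
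\begin{equation}\label{eq:plusone}
\lambda_{\ker B}(K)\le\lambda_A(K)+1\qquad(K\subseteq[n]).
\end{equation}
Let $V_{\min}$ be the range of a maximum-rank solution of \eqref{eq:system}. No coordinate vanishes identically on it, so we may fix $y^*\in V_{\min}$ with no zero coordinate.

Let $V_{\min}\subseteq V\subseteq\ker B$. A \emph{certificate on $V$} is a diagonal form $q$ that is nonnegative on $V$ and zero on $V_{\min}$. It defines a \emph{step} from $V$ to the subspace
\[
V':=\{y\in V:q(y)=0\}=\{y\in V:q(y,V)=0\},
\]
which is \emph{strict} if $V'\ne V$. A \emph{chain} is a sequence of successive steps. A subspace is \emph{admissible} if a chain from $\ker B$ reaches it.

For $S\subseteq[n]$, the certificate is \emph{$S$-supported} if its restriction to $V$ lies in $\Sym^2U_S(V)$, or equivalently if $V^{S^c}\subseteq V'$. Such certificates are closed under addition, so one of them has a zero set contained in all the others. We call its step \emph{$S$-greedy}. In an $S$-greedy chain the strict steps come first. Define
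\[
\sigma(S):=\text{the largest number of strict steps in an $S$-greedy chain from an admissible subspace.}
\]
Each of these steps lowers $\dim V|_S=\dim V-\dim V^{S^c}$, so $\sigma(S)\le|S|$.

Every certificate is $[n]$-supported. Indeed, if the unit vector $e_0$ lies in $V$, then $0=q(e_0,y^*)=\mu_0y_0^*$, and hence $q(e_0)=0$. We therefore abbreviate $[n]$-greedy to \emph{greedy}.

\begin{lem}\label{lem:greedy}
If the greedy chain from $\ker B$ has $T$ strict steps, then $\sd(\mathcal R(A,b))\le\max\{1,T\}$.
\end{lem}

\begin{proof}
For the affine space $L$ of \eqref{eq:system},
\[
L^\perp=\{\Diag(\mu):\one^T\mu=0\}+\mathcal F_{\ker B}^\perp .
\]
If $q=\sum\mu_iy_i^2$ is nonnegative on $V$ and $Y$ is a solution with range $V_{\min}$, then $\one^T\mu=\langle\Diag(\mu),Y\rangle$ is zero exactly when $q$ vanishes on $V_{\min}$. Thus the strict steps from $V$ are the facial-reduction steps from $\mathcal F_V$, and the greedy chain ends at $V_{\min}$.

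As in \cite[Lemma~3.3]{hu}, the passage from $\mathbb S_+$ to $\mathcal F_{\ker B}$ merges with the first step. Let $\mu$ give the first certificate, and let $\Pi$ be the orthogonal projector onto $\ker B$. Then $B^TB+\Pi\Diag(\mu)\Pi$ lies in $L^\perp\cap\mathbb S_+$, and its kernel is the subspace reached by that step.
\end{proof}

\subsection{Facial reduction across a cut}

The next lemma is the standard splitting of a positive semidefinite matrix along two cliques \cite{agler}, in coordinate-free form. It holds for any subspace of any coordinate space.

\begin{lem}\label{lem:split}
Let $g\in\Sym^2U_K(V)$ and $g'\in\Sym^2U_{K^c}(V)$ satisfy $g+g'\ge0$ on $V$. Then
\[
\theta(y):=\min_{v\in V^K}g(y+v)
\]
is attained and defines a form $\theta\in\Sym^2I_K(V)$ with $g-\theta\ge0$ and $g'+\theta\ge0$.
\end{lem}

\begin{proof}
For $v\in V^K$ we have $g(y+v)\ge-g'(y)$. A quadratic function that is bounded below attains its minimum, and $\theta$ is a quadratic form, namely a Schur complement. It satisfies $-g'\le\theta\le g$ and is invariant under both $V^K$ and $V^{K^c}$.
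\end{proof}

We measure what is still undetermined at a cut by
\[
\varphi_V(K):=\dim I_K(V)+\dim\frac{\Sym^2I_K(V)}{Q_K(V)\cap\Sym^2I_K(V)}.
\]
If $\lambda_V(K)\le\kappa$, then $0\le\varphi_V(K)\le\kappa(\kappa+3)/2$.

\begin{lem}\label{lem:monotone}
Suppose that a chain leads from $V$ to $V'$. Then restriction maps $I_K(V)$ onto $I_K(V')$. Consequently, $\lambda_{V'}(K)\le\lambda_V(K)$ and $\varphi_{V'}(K)\le\varphi_V(K)$. If $\varphi_{V'}(K)=\varphi_V(K)$, then restriction is a bijection $\Sym^2I_K(V)\to\Sym^2I_K(V')$, under which a form lies in $Q_K(V)$ exactly when its image lies in $Q_K(V')$.
\end{lem}

\begin{proof}
It suffices to treat one step. By Lemma~\ref{lem:split}, its certificate is a sum of squares of elements of $U_K(V)$ and of elements of $U_{K^c}(V)$. These elements span the annihilator of $V'$. Suppose that $\ell\in U_K(V)$ and $\ell'\in U_{K^c}(V)$ agree on $V'$. Then $\ell-\ell'=\ell_1+\ell_2$, where $\ell_1\in U_K(V)$ and $\ell_2\in U_{K^c}(V)$ vanish on $V'$. The form $\ell-\ell_1=\ell'+\ell_2$ lies in $I_K(V)$ and agrees with $\ell$ on $V'$. This proves surjectivity.

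Restriction therefore induces surjections on both spaces in the definition of $\varphi$. If $\varphi$ is unchanged, both are bijections.
\end{proof}

\section{Block-structured relaxations of high singularity degree}\label{sec:lower}

We first build a long sequence of small subsystems, each of which passes one inner product to the next. We then choose the inner products so that the sequence fits into a prescribed block structure. This section uses the original coordinates. All equations are homogeneous, so $0\in P(A,0)$.

\subsection{Repeated squaring of inner products}

Take a set of binary variables, called \emph{ports}, and distinct two-element sets $\pi_0,\dots,\pi_N$ of ports, called \emph{pairs}. Write $x(\pi)$ for the sum of the two variables in $\pi$. With further binary variables $z_0$ and $v_i,v_i',z_i$, let $Ax=0$ be the system
\begin{equation}\label{eq:links}
z_0=x(\pi_0),\qquad
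v_i+v_i'=2x(\pi_{i-1}),\qquad
z_i-v_i=x(\pi_i)-x(\pi_{i-1})\qquad(i=1,\dots,N).
\end{equation}
The two equations with index $i$ form the $i$th \emph{link}.

We may also \emph{copy} a port $x_a$. This means dividing the equations containing it into $p$ groups, replacing $x_a$ by a new binary variable $x_a^j$ in group $j$, and adding the equation $\sum_jx_a^j=p\,x_a$.

\begin{lem}\label{lem:links}
For the system \eqref{eq:links}, with any ports copied, $\mathcal R(A,0)$ satisfies no H\"older error bound with exponent larger than $2^{-N}$. In particular, $\sd(\mathcal R(A,0))\ge N$.
\end{lem}

\begin{proof}
First suppose that no port is copied. An element of $\mathcal R(A,0)$ is the Gram matrix of a unit vector $u_0$ and one vector for each variable. The latter satisfy \eqref{eq:links} and the arrow equations $\omega(u)=0$, where $\omega(u):=\|u\|^2-\langle u_0,u\rangle$. Let $m_i$ be the sum of the two vectors of $\pi_i$, and put $\gamma_i:=-\omega(m_i)$. The arrow equations of the ports give $\gamma_i=-2Y_{aa'}$ for $\pi_i=\{a,a'\}$.

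By \eqref{eq:links}, the vectors of $v_i,v_i',z_i$ are $m_{i-1}+w_i$, $m_{i-1}-w_i$, $m_i+w_i$ for some vector $w_i$. Since $\omega(m+w)=\omega(m)+\langle w,2m-u_0\rangle+\|w\|^2$, their three arrow equations are equivalent to
\begin{equation}\label{eq:w}
\|w_i\|^2=\gamma_{i-1},\qquad
\langle w_i,2m_{i-1}-u_0\rangle=0,\qquad
\langle w_i,2m_i-u_0\rangle=\gamma_i-\gamma_{i-1}.
\end{equation}
The arrow equation of $z_0$ is $\gamma_0=0$. By \eqref{eq:w}, every feasible matrix thus has $\gamma_N=0$.

We now construct almost feasible matrices. Let $\eta>0$ be smaller than the reciprocal of the number of ports. Given small $\gamma_0,\dots,\gamma_N$, prescribe the Gram matrix of $u_0$ and the ports by $Y_{00}=1$, $Y_{0a}=Y_{aa}=\eta$, $Y_{aa'}=-\gamma_i/2$ if $\{a,a'\}=\pi_i$, and zero elsewhere. This matrix is positive definite at $\gamma=0$. Near $\gamma=0$, the vectors $2m_{i-1}-u_0$ and $2m_i-u_0$ are therefore uniformly linearly independent. Hence the last two equations of \eqref{eq:w} have a solution in their span of norm at most $c|\gamma_i-\gamma_{i-1}|$, with $c$ independent of $\gamma$.

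Take $\gamma_N:=\varepsilon$ and $\gamma_{i-1}:=c^2\gamma_i^2$. For small $\varepsilon>0$ we have $0\le\gamma_{i-1}\le\gamma_i$, so this solution has squared norm at most $\gamma_{i-1}$. Adding a component in a new orthogonal direction gives a solution of all of \eqref{eq:w}. The resulting Gram matrices are bounded and violate only the arrow equation of $z_0$, by $\gamma_0=O(\varepsilon^{2^N})$. Their distance to $\mathcal R(A,0)$ is at least $\varepsilon/2$. This proves the first claim, and the error bound gives the second.

If a port with vector $u$ is copied, the vectors $u^j$ of its copies in a feasible matrix satisfy
\[
\sum_j\|u^j-u\|^2=\sum_j\|u^j\|^2-p\|u\|^2=\Bigl\langle u_0,\sum_ju^j-pu\Bigr\rangle=0 .
\]
So $\gamma_N=0$ still holds, and the almost feasible matrices extend by setting $u^j:=u$.
\end{proof}

\subsection{Arranging the links in blocks}

A \emph{gap} is the position between two consecutive pairs. We build the sequence of pairs by inserting new pairs into gaps; each gap that remains at the end is a link. A \emph{basic segment} of length $\ell$ fills a gap with $\ell-1$ disjoint pairs of new ports. It has $2\ell$ equations and $5\ell-2$ variables of its own, which occur in no other equation.

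\begin{prop}\label{prop:lower}
There are matrices $A$ with each of the following properties.
\begin{enumerate}
\item[(a)] For $k\ge6$ and $h\ge2$: $A$ has a decomposition of width at most $k$ and depth $h$, and
\[
\sd(\mathcal R(A,0))\ge\lfloor k/2\rfloor\Bigl(\tbinom{k-4}{2}+1\Bigr)^{h-1}\ge(k/5)^{2h-1}.
\]
\item[(b)] For $k\ge3$ and $s\ge7$: deleting $k$ columns leaves a block-diagonal matrix with at most $s$ columns per block, and $\sd(\mathcal R(A,0))\ge\bigl(\binom k2-1\bigr)\lfloor(s-2)/5\rfloor$. The same is possible with $k$ deleted rows instead.
\item[(c)] For $d\ge5$: $A$ has primal treedepth at most $d$, and $\sd(\mathcal R(A,0))\ge(d-2)!/6$. The same is possible with dual treedepth instead.
\end{enumerate}
\end{prop}

\begin{proof}
In each case we count the links and apply Lemma~\ref{lem:links}.

(a) A segment of order $1$ is a basic segment of length $\lfloor k/2\rfloor$. A segment of order $j\ge2$ takes $k-4$ new ports, inserts all $\binom{k-4}2$ pairs of them, and fills each resulting gap with a segment of order $j-1$. Start with two disjoint pairs and a segment of order $h$ between them. This gives the stated number of links, and $\binom{k-4}2+1\ge k^2/25$ for $k\ge6$.

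The decomposition has one node for each segment. At order $1$, its children are the segment's own variables. At higher order, they are the subsegments and the $k-4$ new ports. The four initial ports and $z_0$ are further children of the root. At order $1$, a union $K$ of children meets at most $k$ rows, so $\lambda_A(K)\le\rank A_K\le k$. At higher order, delete the $k-4$ new ports and the at most four ports of the two pairs bounding the segment. Then \eqref{eq:delete} gives $\lambda_A(K)\le k$.

(b) List all pairs of $k$ ports, and fill each gap with a basic segment of length $\ell=\lfloor(s-2)/5\rfloor$. Deleting these $k$ ports separates the segments from each other and from $z_0$. For the second version, copy each of the $k$ ports, with one group for each segment containing it and, if needed, one for the equation of $z_0$. Deleting the $k$ added rows leaves blocks with at most $5\ell+2\le s$ columns.

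(c) Each gap carries a set $Z$ of ports containing its two bounding pairs. Start with the pairs $\{1,2\},\{1,3\}$ and $Z=\{1,2,3\}$. While a gap has $|Z|<d-2$, take a new port $a$, insert the pairs $\{a,a'\}$ for $a'\in Z$, and give the set $Z\cup\{a\}$ to each of the $|Z|+1$ new gaps. In the end there are $4\cdot5\cdots(d-2)=(d-2)!/6$ links.

The ports form a rooted tree in which every set $Z$ is a path from the root. Put $v_i$ below the last port of the set $Z$ of link $i$, put $v_i'$ and $z_i$ below $v_i$, and put $z_0$ below port $3$. This shows that the primal treedepth is at most $d$. For the dual version, copy every port, with one group per equation, and replace each port in the tree by its added row. Put the two rows of link $i$ on a path below the last element of its set $Z$, and the row of $z_0$ below the row of port $3$.
\end{proof}

Part (a) with $k=6$ shows that width alone does not bound the singularity degree.

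\section{Upper bounds for block-structured relaxations}\label{sec:upper}

We bound $\sigma(S)$ for the nodes $S$ of a decomposition, from the leaves upward. By \eqref{eq:plusone} and Lemma~\ref{lem:monotone}, every admissible $V$ satisfies $\lambda_V(K)\le\lambda_A(K)+1$ for $K\subseteq[n]$.

\subsection{The lowest level}

The following proof adapts the restriction argument of \cite[Lemma~3.5]{hu}.

\begin{lem}\label{lem:base}
Let $V$ be admissible and $S\subseteq[n]$. The number of strict steps in a chain from $V$ with $S$-supported certificates is at most
\[
\max_{K\subseteq S}\bigl(\dim V-\dim V^K-\dim V^{S\setminus K}\bigr)-\max\{1,\dim V^{S^c}\}.
\]
In particular, if $\lambda_A(K)\le k$ for all $K\subseteq S$, then $\sigma(S)\le2k+2$.
\end{lem}

\begin{proof}
Write the chain as $V=V_0\supseteq V_1\supseteq\cdots$. Rescaling coordinates preserves diagonal forms, so we may assume $y^*=\one$. Each certificate then has $\sum\mu_i=0$. Fix $F\subseteq S$ and put $G:=\R\one\oplus V^F$; the sum is direct because $0\notin F$. Let the columns of $C$ be a basis of $V^F\subseteq\R^F$, and parametrize $G$ by $y=\xi_0\one-2C\xi$. On $G$, a certificate equals
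\[
4\sum_{i\in F}\mu_i\bigl((c_i^T\xi)^2-\xi_0c_i^T\xi\bigr).
\]
Hence the steps that shrink $G\cap V_t$ form the beginning of a facial-reduction sequence for $\mathcal T(C)$. There are at most $|F|-\dim V^F$ of them.

Every other strict step lowers the dimension of the image of $V_t$ in $V/G$. This dimension never increases and starts at $\dim V-\dim V^F-1$. It stays at least $\max\{0,\dim V^{S^c}-1\}$, because $V^{S^c}\subseteq V_t$ and $\dim(V^{S^c}\cap G)\le1$. The number of strict steps is thus at most
\[
|F|-2\dim V^F+\dim V-\max\{1,\dim V^{S^c}\}.
\]
Now $\rho(F):=|F|-\dim V^F$ is the column rank function of any matrix with kernel $V$. Minimizing over $F$ by the matroid union theorem gives the first claim.

For the second, $V^S/(V^K\oplus V^{S\setminus K})$ embeds in $V/(V^K\oplus V^{K^c})$. Therefore
\[
\dim V-\dim V^K-\dim V^{S\setminus K}-\dim V^{S^c}\le\lambda_V(S)+\lambda_V(K)\le2k+2.\qedhere
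\]
\end{proof}

\subsection{Passing from the children to the parent}

Two kinds of steps must be counted: those that change the projection onto some block, and those that change only the relations between blocks. The first lemma shows that a block behaves as if it were alone while three potentials stay constant.

\begin{lem}\label{lem:window}
Let $J\subseteq S\subseteq[n]$ and $\sigma\ge\sigma(J)$, and let $V_0,\dots,V_{\sigma+1}$ be an $S$-greedy chain of admissible subspaces. Partition $J^c$ into two possibly empty sets $K_1,K_2$. If $\varphi(K_1)$, $\varphi(K_2)$ and $\varphi(K_1^c)$ are constant along the chain, then $V_\sigma|_J=V_{\sigma+1}|_J$.
\end{lem}

\begin{proof}
Let $W_0,W_1,\dots$ be the $J$-greedy chain from $W_0:=V_0$, so that $W_\sigma=W_{\sigma+1}$. If $V_t\subseteq W_t$, then a $J$-supported certificate on $W_t$ is an $S$-supported certificate on $V_t$. Hence $V_t\subseteq W_t$ for all $t$. Put
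\[
H:=U_J(V_0)+I_{K_1}(V_0)+I_{K_2}(V_0),
\]
and let $\chi:V_0\to H^*$ be the evaluation map. We prove by induction that $\chi(V_t)=\chi(W_t)$ for $t\le\sigma+1$. Since $U_J(V_0)\subseteq H$, this implies the lemma. Assume the equality for some $t\le\sigma$, and let $q$ be the certificate of the step from $V_t$ to $V_{t+1}$.

\emph{Eliminating $K_1$ and $K_2$.} Apply Lemma~\ref{lem:split} on $V_t$ to $q_{K_1}$ and $q_J+q_{K_2}$, obtaining $\theta_1\in\Sym^2I_{K_1}(V_t)$. Apply it again to $q_{K_2}$ and $q_J+\theta_1$, obtaining $\theta_2\in\Sym^2I_{K_2}(V_t)$. Then
\begin{equation}\label{eq:three}
q=(q_{K_1}-\theta_1)+(q_{K_2}-\theta_2)+\bar q,\qquad \bar q:=q_J+\theta_1+\theta_2.
\end{equation}
The three terms are nonnegative on $V_t$, so each vanishes on $V_{t+1}$. On $V_{t+1}$ we thus have $\theta_i=q_{K_i}$ and also $\theta_1=-q_J-q_{K_2}$. Lemma~\ref{lem:monotone} now has two consequences.
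\begin{enumerate}
\item[(i)] Each $\theta_i$ is the restriction of a form in $Q_{K_i}(V_0)\cap\Sym^2I_{K_i}(V_0)$. So $\bar q$ is the restriction to $V_t$ of a diagonal form $\hat q$ with $\hat q|_{V_0}\in\Sym^2H$.
\item[(ii)] $\theta_1\in Q_{K_1^c}(V_t)$. As $\theta_2\in Q_{K_2}(V_t)$, it follows that $\bar q\in Q_J(V_t)+Q_{K_2}(V_t)$.
\end{enumerate}

\emph{The remaining form involves only $J$.} By (ii), Lemma~\ref{lem:split} applies to $\bar q$ on the projection $V_t|_{J\cup K_2}$. It gives $\bar q=g+g'$ with nonnegative $g\in\Sym^2U_J(V_t)$ and $g'\in\Sym^2U_{K_2}(V_t)$. By \eqref{eq:three}, $\bar q$ lies in $\Sym^2U_{K_2^c}(V_t)$, and so does $g$. Hence $g'\in\Sym^2I_{K_2}(V_t)$. Since $g'$ vanishes on $V_{t+1}$ and $\varphi(K_2)$ is constant, $g'=0$. Thus $\bar q\in\Sym^2U_J(V_t)$.

\emph{Comparing the chains.} Both $\hat q$ and the coordinates in $J$ factor through $\chi$, and $\chi(V_t)=\chi(W_t)$. Therefore $\hat q$ is a $J$-supported certificate on $W_t$, and it vanishes on $W_{t+1}$. Given $w\in W_{t+1}$, choose $y\in V_t$ with $\chi(y)=\chi(w)$. Then $\bar q(y)=0$. Choose $v_i\in V_t^{K_i}$ attaining the minimum that defines $\theta_i(y)$. Every form in $H$ vanishes on $v_1$ and $v_2$, so all three terms of \eqref{eq:three} vanish at $y+v_1+v_2$. This vector lies in $V_{t+1}$ and has image $\chi(w)$. Hence $\chi(W_{t+1})=\chi(V_{t+1})$.
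\end{proof}

The second kind of step is handled by the next lemma, which is proved in Appendix~\ref{app}.

\begin{lem}\label{lem:invisible}
Let $E$ be partitioned into blocks, and suppose that $\lambda_V(K)\le\kappa$ for every union $K$ of blocks. In any chain from $V$, at most $2\kappa^2+3\kappa$ strict steps leave the projections onto all blocks unchanged.
\end{lem}

\begin{prop}\label{prop:level}
Let $S\subseteq[n]$ be partitioned into $J_1,\dots,J_p$, with $\lambda_A(K)\le k$ for every union $K$ of these sets. With $\sigma:=\max_i\sigma(J_i)$,
\[
\sigma(S)+2\le(2k^2+10k+9)(\sigma+2).
\]
\end{prop}

\begin{proof}
Put $\kappa:=k+1$ and take $J_1,\dots,J_p,S^c$ as the blocks of $E$. Along an $S$-greedy chain of admissible subspaces, every union of blocks has connectivity at most $\kappa$. Let $\bar\varphi$ be the average of $\varphi$ over all $2^{p+1}$ unions. It is nonincreasing and lies between $0$ and $\kappa(\kappa+3)/2$.

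Consider $\sigma+1$ consecutive steps, the last of which changes the projection onto some $J_i$. There are $2^p$ ordered ways to divide the other blocks into $K_1$ and $K_2$. For each of them, Lemma~\ref{lem:window} shows that $\varphi$ drops on $K_1$, $K_2$ or $K_1^c$ during these steps. A given union occurs in one of these roles for at most two divisions. So $\varphi$ drops on at least $2^{p-1}$ unions, and $\bar\varphi$ drops by at least $1/4$.

There are thus at most $2\kappa^2+6\kappa$ disjoint intervals of this kind. Discard the first $\sigma$ steps and sort the others by their index modulo $\sigma+1$. It follows that at most $\sigma+(2\kappa^2+6\kappa)(\sigma+1)$ steps change the projection onto some $J_i$.

Next, $\dim V|_{S^c}=\lambda_V(S)+\dim V^{S^c}$, and $V^{S^c}$ is constant along the chain. So at most $\kappa$ steps change the projection onto $S^c$. Adding the steps counted by Lemma~\ref{lem:invisible} gives
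\[
\sigma(S)+2\le\sigma+2+(2\kappa^2+6\kappa)(\sigma+1)+2\kappa^2+4\kappa\le(2\kappa^2+6\kappa+1)(\sigma+2).\qedhere
\]
\end{proof}

\subsection{The worst-case singularity degree}

\begin{thm}\label{thm:main}
For all $k,h\ge1$, we have $f(k,1)=k$ and
\[
(k/5)^{2h-1}\le f(k,h)\le(2k+4)(2k^2+10k+9)^{h-1}\le(6k)^{2h-1}.
\]
\end{thm}

\begin{proof}
Take a decomposition of width at most $k$ and depth at most $h$. A leaf has $\sigma\le1$. A node whose children are all leaves has $\sigma+2\le2k+4$, by Lemma~\ref{lem:base}. Applying Proposition~\ref{prop:level} at each higher level gives
\[
\sigma([n])+2\le(2k+4)(2k^2+10k+9)^{h-1}.
\]
The upper bound follows from Lemma~\ref{lem:greedy}.

If $h=1$, apply the first bound of Lemma~\ref{lem:base} to $V=\ker B$ and $S=[n]$. Here $\dim V\le n+1-\rank A$ and $\dim V^K=|K|-\rank A_K$. The greedy chain therefore has at most $\max_K\lambda_A(K)\le k$ strict steps. Conversely, the Vandermonde example of \cite[Section~4]{hu} with $n=2k$ has rank $k$ and singularity degree $k$. Hence $f(k,1)=k$.

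This also gives the lower bound when $h=1$ or $k\le5$. The other cases are Proposition~\ref{prop:lower}(a).
\end{proof}

\begin{cor}\label{cor:nfold}
If deleting $k$ rows and columns in total leaves a block-diagonal matrix with at most $s\ge1$ columns per block, then
\[
\sd(\mathcal R(A,b))\le(2k^2+10k+9)(s+2).
\]
For $k\ge3$ and $s\ge7$, the worst case is $\Theta(k^2s)$, even if only rows or only columns are deleted.
\end{cor}

\begin{proof}
Partition $[n]$ into the blocks and the individual deleted columns. Apply \eqref{eq:delete}, Proposition~\ref{prop:level} with $\sigma\le s$, and Lemma~\ref{lem:greedy}. The lower bound is Proposition~\ref{prop:lower}(b).
\end{proof}

\begin{cor}\label{cor:incidence}
If $A$ has incidence treedepth at most $d$, then $\sd(\mathcal R(A,b))\le(6d)^{2d+1}$. For both dual and incidence treedepth $d$, the worst case is $d^{\Theta(d)}$.
\end{cor}

\begin{proof}
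Take a forest witnessing the incidence treedepth. Add a common root, attach to each column a new leaf representing it, and remove the nodes with no new leaf below them. This decomposition has depth at most $d+1$. At any node, delete the rows and columns on its path to the root; then \eqref{eq:delete} shows that the width is at most $d$. Now apply Theorem~\ref{thm:main}.

Incidence treedepth exceeds dual treedepth by at most one, since each column can be placed below the lowest row that meets it. Proposition~\ref{prop:lower}(c) therefore gives the second claim.
\end{proof}

\subsection{A factorial bound for primal treedepth}

When each level adds a single shared variable, it adds only linearly many inner products. This gives a bound that matches the construction up to a shift of $d$.

\begin{thm}\label{thm:primal}
If $A$ has primal treedepth at most $d$, then $\sd(\mathcal R(A,b))\le2(d+1)!$. For $d\ge5$, the worst case is at least $(d-2)!/6$.
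\end{thm}

\begin{proof}
The lower bound is Proposition~\ref{prop:lower}(c). For the upper bound, take a forest witnessing the treedepth and add $0$ as a common root. For a node $u$, let $Z_u$ consist of $u$ and its ancestors, let $D_u$ consist of $u$ and its descendants, and put $R_u:=Z_u\cup D_u$. Let $V_0=\ker B,V_1,\dots$ be the greedy chain; step $t$ leads from $V_t$ to $V_{t+1}$.

Let $v$ be a child of $u$. Every row of $B$ meeting $D_v$ is supported in $Z_u\cup D_v$. So if $y\in V_0$ vanishes on $Z_u$, its part on $D_v$ lies in $V_0$. This property is equivalent to $I_{D_v}\subseteq U_{Z_u}$, and by Lemma~\ref{lem:monotone} it holds for every $V_t$. It implies $I_{R_v}(V_t)\subseteq U_{Z_u}(V_t)$ and
\begin{equation}\label{eq:dims}
\dim V_t|_{R_v}=\dim V_t|_{Z_u}+\dim V_t^{D_v},\qquad
\dim V_t|_{R_u}=\dim V_t|_{Z_u}+\sum_{v\text{ child of }u}\dim V_t^{D_v}.
\end{equation}

Among the quadratic forms in the variables of $Z_u$, let $\mathcal K_t(u)$ be those that agree on $V_t$ with a diagonal form. This space grows with $t$. Its codimension $\psi_t(u)$ is the dimension of the image of $\Sym^2U_{Z_u}(V_t)$ modulo $Q_E(V_t)$. Passing to a child $v$ adds the products $y_vy_i$ with $i\in Z_u$ and the diagonal form $y_v^2$. Hence
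\begin{equation}\label{eq:psi}
\psi_t(u)\le\psi_t(v)\le\psi_t(u)+|Z_u|.
\end{equation}
Suppose that $\mathcal K_{t-1}(u)=\mathcal K_{t+1}(u)$. We claim the following.
\begin{enumerate}
\item[(i)] Step $t$ does not change the projection onto $Z_u$.
\item[(ii)] If $v$ is a child of $u$ and step $t$ changes the projection onto $R_v$, then so does step $t-1$.
\end{enumerate}
For (i), let $\ell$ be a linear form in the variables of $Z_u$ that vanishes on $V_{t+1}$. Then $\ell^2\in\mathcal K_{t-1}(u)$, so $\ell^2$ agrees on $V_{t-1}$ with a certificate. By greediness, $\ell$ vanishes on $V_t$.

For (ii), let $q$ be the certificate of step $t$, and apply Lemma~\ref{lem:split} with $K=R_v^c$ and $g=q_K$. The resulting $\theta$ can be written in the variables of $Z_u$. The form $\bar q:=q_{R_v}+\theta$ is nonnegative on $V_t|_{R_v}$, with zero set $V_{t+1}|_{R_v}$. Thus $\theta\in\mathcal K_{t+1}(u)=\mathcal K_{t-1}(u)$. If $V_{t-1}|_{R_v}=V_t|_{R_v}$, then $\bar q$ agrees on $V_{t-1}$ with a certificate and hence vanishes on $V_t$. In that case $V_{t+1}|_{R_v}=V_t|_{R_v}$, which proves (ii).

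A \emph{$u$-run} is a sequence of consecutive steps that all change the projection onto $R_u$ and all preserve $\psi(u)$. Let $\tau(u)$ be one more than the largest length of a $u$-run. If $u$ is a leaf, then $\tau(u)\le2$ by (i). Otherwise, by \eqref{eq:dims}, the last step of a $u$-run changes the projection onto $R_v$ for some child $v$. By (ii), so does every step of the run. By \eqref{eq:psi}, at most $|Z_u|$ of these steps change $\psi(v)$, and removing them leaves at most $|Z_u|+1$ intervals, each a $v$-run. Hence
\[
\tau(u)\le(|Z_u|+1)\max_v\tau(v),
\qquad\text{and so}\qquad
\tau(0)\le2\prod_{j=1}^d(j+1)=2(d+1)!.
\]
Since $R_0=E$ and $\psi_t(0)=0$, the strict steps of the chain form a $0$-run. Lemma~\ref{lem:greedy} completes the proof.
\end{proof}

The proof also covers feasible positive semidefinite completion problems with unit diagonal and prescribed entries $c_{ij}$ on the edges of a graph of treedepth $d$. For each edge, add a coordinate $y_{ij}=(y_i\pm y_j)/\sqrt{2\pm2c_{ij}}$, choosing the sign so that the denominator is nonzero. These equations form a matrix $A$ of primal treedepth at most $d+1$. With $b=A\one/2$, the coordinate $y_0$ decouples in \eqref{eq:system}, and the greedy chain is a facial-reduction sequence of the completion problem. The singularity degree of the graph, in the sense of \cite{tanigawa}, is therefore at most $2(d+2)!$.

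\section{Conclusion}

The singularity degree of an equality-generated SDP--RLT relaxation is bounded in terms of the width and depth of any decomposition of its constraint matrix. For each fixed depth $h$, the worst case has order $k^{2h-1}$, and the rank--nullity bound is contained in the first member of this family. In particular, the H\"older exponent of a two-stage or $n$-fold model stays bounded away from zero as blocks of bounded size are added. The constant in the error bound is not controlled by our results. We have not determined $f(k,h)$ exactly for $h\ge2$, nor whether dual and incidence treedepth obey the factorial law of Theorem~\ref{thm:primal}.

\appendix

\section{Steps that preserve every block projection}\label{app}

This appendix proves Lemma~\ref{lem:invisible}. Call a subspace of $\R^E$ \emph{split} if it is a direct sum of subspaces supported on single blocks. We first show that $V$ is close to a split subspace. This is an instance of the known approximation of almost invariant subspaces by invariant ones \cite{kp,pr}; we include a standard submodularity argument for the constant we need. Put $\delta(M,V):=\dim M+\dim V-2\dim(M\cap V)$.

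\begin{lem}\label{lem:near}
If $\lambda_V(K)\le\kappa$ for every union $K$ of blocks, then $\delta(M,V)\le2\kappa$ for some split subspace $M$.
\end{lem}

\begin{proof}
Let $\Sigma_K$ change the signs of the coordinates in $K$. As $K$ ranges over the unions of blocks, these maps form a group whose invariant subspaces are the split ones. Since $V\cap\Sigma_KV=V^K\oplus V^{K^c}$, we have $\delta(V,\Sigma_KV)\le2\kappa$.

Let $\Delta(M)$ be the average of $\delta(M,\Sigma_KV)$ over the group. It is invariant and satisfies $\Delta(M+M')+\Delta(M\cap M')\le\Delta(M)+\Delta(M')$. Its minimizers are therefore closed under sums. The largest minimizer $M$ is unique, hence invariant, and $\delta(M,V)=\Delta(M)\le\Delta(V)\le2\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:invisible}]
We carry a split subspace $M$ along the chain, starting with the one from Lemma~\ref{lem:near}. At a step from $V$ to $V'$ with certificate $q$, replace $M$ by
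\[
M':=\{w\in M:q(w,M)=0\}.
\]
This subspace is split because $q$ is diagonal. Put
\[
D:=M\cap V,\qquad\alpha:=\dim V/D,\qquad\beta:=\dim M/D.
\]
Let $\mathcal N$ be the space of diagonal forms that vanish identically on $M$ and on $V$. Each induces a bilinear pairing on $(M/D)\times(V/D)$. Let $\gamma$ be the codimension of these pairings in the space of all pairings, and define
\[
\Psi:=\alpha+\beta+\tbinom{\beta+1}2+\gamma .
\]
Initially $\alpha+\beta\le2\kappa$ and $\gamma\le\alpha\beta$, so $\Psi\le2\kappa+\binom{2\kappa+1}2=2\kappa^2+3\kappa$. It suffices to show that $\Psi$ never increases, and that a step preserving $\Psi$ and all block projections is not strict. Primes denote values after the step.

\emph{The potential does not increase.} Since $q$ vanishes on $M'$, we have $D'=D\cap M'$. So $M'/D'\to M/D$ is injective, and $\dim M/(D+M')=\beta-\beta'$. The map $V'/D'\to V/D$ has kernel $(V'\cap D)/D'$. For $y\in V'\cap D$, the functional $q(y,\cdot)$ on $M$ vanishes on $D+M'$, and it is zero only if $y\in D'$. This kernel therefore has dimension at most $\beta-\beta'$, which gives
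\[
\alpha'+\beta'\le\alpha+\beta .
\]
The pairings pulled back from $(M/D)\times(V/D)$ to $(M'/D')\times(V'/D')$ are those vanishing on that kernel. They have codimension at most $\beta'(\beta-\beta')$. As $\mathcal N\subseteq\mathcal N'$, we obtain
\[
\gamma'\le\gamma+\beta'(\beta-\beta').
\]
Finally, $\binom{\beta+1}2-\binom{\beta'+1}2\ge(\beta'+1)(\beta-\beta')$. Together, these inequalities give $\Psi'\le\Psi-(\beta-\beta')$.

\emph{The case of equality.} If $\Psi'=\Psi$, then $\beta'=\beta$, $\alpha'=\alpha$ and $\gamma'=\gamma$. Both maps above are then bijections, so
\[
M=D+M',\qquad V=D+V',
\]
and $\mathcal N$ and $\mathcal N'$ induce the same pairings on $M'\times V'$. Since $q\in\mathcal N'$, we can subtract an element of $\mathcal N$ from $q$ to obtain a diagonal form $\tilde q$ with $\tilde q(M',V')=0$. It agrees with $q$ on $V$, so also $\tilde q(D,V')=0$. Hence $\tilde q(M,V')=0$.

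If $w\in M$ is supported on a single block, then $\tilde q(w,\cdot)$ involves only the coordinates of that block and vanishes on $V'$. If the step preserves all block projections, it vanishes on $V$ as well. Because $M$ is split, we conclude that $\tilde q(M,V)=0$. In particular $q(D,V)=0$, so $D\subseteq V'$ and $V=D+V'=V'$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{agler}
{\sc J.~Agler, J.~W. Helton, S.~McCullough, and L.~Rodman}, {\em Positive semidefinite matrices with a given sparsity pattern}, Linear Algebra and its Applications, 107 (1988), pp.~101--149.

\bibitem{bw}
{\sc J.~M. Borwein and H.~Wolkowicz}, {\em Regularizing the abstract convex program}, Journal of Mathematical Analysis and Applications, 83 (1981), pp.~495--530.

\bibitem{chan}
{\sc T.~F.~N. Chan, J.~W. Cooper, M.~Kouteck\'y, D.~Kr\'al', and K.~Pek\'arkov\'a}, {\em Matrices of optimal tree-depth and a row-invariant parameterized algorithm for integer programming}, SIAM Journal on Computing, 51 (2022), pp.~664--700.

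\bibitem{nfold}
{\sc J.~A. De~Loera, R.~Hemmecke, S.~Onn, and R.~Weismantel}, {\em $N$-fold integer programming}, Discrete Optimization, 5 (2008), pp.~231--241.

\bibitem{dko}
{\sc M.~DeVos, O.~Kwon, and S.~Oum}, {\em Branch-depth: Generalizing tree-depth of graphs}, European Journal of Combinatorics, 90 (2020), 103186.

\bibitem{twostage}
{\sc R.~Hemmecke and R.~Schultz}, {\em Decomposition of test sets in stochastic integer programming}, Mathematical Programming, 94 (2003), pp.~323--341.

\bibitem{hushor}
{\sc H.~Hu}, {\em On the singularity degree of Shor relaxations for $0$--$1$ programs}, arXiv:2607.12476, 2026.

\bibitem{hu}
{\sc H.~Hu}, {\em Sharp singularity-degree bounds for equality-generated SDP--RLT relaxations of binary programs}, arXiv:2608.29945, 2026.

\bibitem{kp}
{\sc D.~Kazhdan and A.~Polishchuk}, {\em Almost invariant subspaces and operators}, arXiv:2107.08085, 2021.

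\bibitem{klo}
{\sc M.~Kouteck\'y, A.~Levin, and S.~Onn}, {\em A parameterized strongly polynomial algorithm for block structured integer programs}, in Proceedings of ICALP 2018, pp.~85:1--85:14.

\bibitem{pr}
{\sc A.~Polishchuk and J.~Ryan}, {\em Almost invariant elements in modular lattices and subspaces}, arXiv:2612.00906, 2026.

\bibitem{schrijver}
{\sc A.~Schrijver}, {\em Combinatorial Optimization: Polyhedra and Efficiency}, Springer, 2003.

\bibitem{sturm}
{\sc J.~F. Sturm}, {\em Error bounds for linear matrix inequalities}, SIAM Journal on Optimization, 10 (2000), pp.~1228--1248.

\bibitem{tanigawa}
{\sc S.-i. Tanigawa}, {\em Singularity degree of the positive semidefinite matrix completion problem}, SIAM Journal on Optimization, 27 (2017), pp.~986--1009.

\end{thebibliography}

\end{document}
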